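# Sharp Coverage Laws for Conformal Inductive Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) turns the scores of a graph neural network into label sets with a prescribed coverage probability. On a fixed graph, the fraction of covered test nodes has a known hypergeometric law. Zargarbashi and Bojchevski (2024) state that this law persists on growing node-exchangeable graphs for every prediction schedule, and that inverse-degree weights give valid coverage on edge-exchangeable graphs. We show that both statements fail and prove sharp replacements. For node-exchangeable sequences, the whole vector of conformal ranks is dominated in the supermodular order by its fixed-graph counterpart. Both tails of the empirical coverage are therefore at most $e$ times the hypergeometric tails, and the factor $e$ is optimal. For edge-exchangeable sequences, calibration on degree-one nodes gives exact coverage and a variance bound with an optimal constant. Neither result requires stable scores, and both apply to sets that can be read at adversarially chosen times.

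## 1 Introduction

A graph neural network (GNN) deployed on a growing graph makes many predictions from one small labeled calibration set. CP bounds the error probability of each prediction. The user, however, experiences the *empirical* coverage, the fraction of all predictions that contain the true label. A marginal guarantee says little about this fraction, since it allows every prediction to fail at once with probability $\alpha$.

For a fixed graph the question is settled. All scores are jointly exchangeable, so the empirical coverage has a universal law (Huang et al., 2023), and the conformal ranks follow a Pólya urn (Gazin et al., 2024). In the inductive setting, nodes predicted at different times are scored on different graphs. Each arrival can reorder all calibration scores, and those results no longer apply.

Zargarbashi and Bojchevski (2024), henceforth ZB, recompute the calibration scores at prediction time. They call this NodeEx CP. Their Theorem 3 correctly gives marginal coverage for any schedule fixed in advance. It also asserts a hypergeometric law for the empirical coverage, and their Theorem 4 asserts that a weighted variant, EdgeEx CP, is valid on edge-exchangeable sequences. We find that the law of the empirical coverage depends on the scores, and that the coverage of EdgeEx CP can be arbitrarily close to zero.

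We show that (i) under node exchangeability, a score that never changes is the exact worst case for every supermodular function of the conformal ranks; (ii) the hypergeometric tails hold up to the optimal factor $e$, along with a bound on the running error count; and (iii) under edge exchangeability, a procedure we call Leaf CP has exact coverage and a sharp variance bound. We prove these results for a family of prediction sets that contains every fixed schedule and also lets the user choose the prediction time after seeing the sets, which ZB exclude.

## 2 Background: Conformal Prediction on a Fixed Graph

Larger scores indicate more plausible labels. Given $n$ calibration scores and a *budget* $k\in\{1,\dots,n\}$, CP keeps a label if at least $k$ calibration scores lie below its score. The *rank* $\rho\in\{0,\dots,n\}$ of a test point is the number of calibration scores below its true-label score, so an error occurs exactly when $\rho<k$. We write $a=k/(n+1)$. The choice $k=\lfloor\alpha(n+1)\rfloor$ gives $a\le\alpha$.

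**Theorem 1** (Gazin et al., 2024, Propositions 2.1–2.3; see also Huang et al., 2023). *Suppose $n$ calibration scores and $m$ test scores are exchangeable and have no ties. The test ranks $\rho^*$ are distributed as $m$ draws from a Pólya urn that starts with one ball of each color $0,\dots,n$. The indicators $\mathbf 1[\rho_j^*<k]$ are distributed as i.i.d. Bernoulli$(\Theta)$ variables given $\Theta\sim\mathrm{Beta}(k,n+1-k)$. Their sum $X^*$ has the negative hypergeometric law*

$$
\Pr[X^*=x]=\binom{x+k-1}{x}\binom{m-x+n-k}{m-x}\Big/\binom{n+m}{m},\qquad 0\le x\le m. \tag{1}
$$

**Supermodular functions.** A function $f$ on a product of ordered sets is supermodular if

$$f(x\wedge x')+f(x\vee x')\ge f(x)+f(x'),$$

where minima and maxima are coordinatewise. Equivalently, $f$ has increasing differences in each pair of coordinates. A convex function of a nonnegatively weighted sum is supermodular. Supermodularity is preserved under coordinatewise transformations that are all nondecreasing or all nonincreasing (Müller and Stoyan, 2002). Further related work is discussed in Appendix C.

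## 3 Node- and Edge-Exchangeable Sequences

We call the arriving objects *units*. They are nodes in a node-exchangeable sequence and edges in an edge-exchangeable one. Fix a horizon $N>n$ and a labeled graph with $N$ units, which arrive in a uniformly random order $z_1,\dots,z_N$. Let $S_t=\{z_1,\dots,z_t\}$, and let $G_t$ be the graph induced by these nodes or formed by these edges. The nodes of $G_n$ are the calibration nodes. Later nodes are test nodes, and their labels are never revealed.

The trained model and any training subgraph are held fixed, and training nodes are neither calibration nor test nodes. Scores are permutation-equivariant, so $s(u,y\mid G_t)$ depends on the arrival order only through the set $S_t$. Score noise and continuous tie-breakers $\eta_u$ are treated as i.i.d. node attributes and fixed with the graph.

**Generality.** Applying an independent uniform permutation to an exchangeable sequence leaves its law unchanged. Conditioning on the unpermuted data then gives the model above. Our guarantees are preserved under mixtures, so they hold for every node- or edge-exchangeable sequence.

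**Backward information.** Let $\mathcal F_j=\sigma(z_{j+1},\dots,z_N)$. It determines $S_j,\dots,S_N$, and given $\mathcal F_j$ the first $j$ units are in uniform order. We call a random total order $\prec_j$ on $S_j$ *admissible* if it is $\mathcal F_j$-measurable. An example is the order of true-label scores on $G_t$ for a fixed $t\ge j$. We assume no relation between the orders for different $j$.

## 4 Coverage Laws for Exchangeable Graph Sequences

Consider a test node $v$ that arrives at step $j$. A *flagging rule* assigns to each node $u$ of $G_j$ and each label $y$ a time $\tau_j(u,y)\in\{j,\dots,N,\infty\}$, at which it proposes to discard $y$. Whether $\tau_j(u,y)\le t$ must be decided equivariantly from the features and structure of $G_j,\dots,G_t$. In particular, the rule uses neither the calibration labels nor the order of the first $j$ arrivals.

Define the key

$$\kappa_j(u,y)=\big(\tau_j(u,y),\ s(u,y\mid G_{\tau_j(u,y)}),\ \eta_u\big),$$

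with middle entry $0$ if $\tau_j(u,y)=\infty$. Keys are compared lexicographically. For a reference set $R$ of calibration nodes, a budget $k$, and $j\le t\le N$, let

$$
\mathcal C_t(v)=\Big\{y:\ \tau_j(v,y)>t\ \text{ or }\ \#\{u\in R:\kappa_j(u,y_u)<\kappa_j(v,y)\}\ge k\Big\}. \tag{2}
$$

This set is computable at time $t$, because a key smaller than an already flagged key has also been flagged. If $\tau_j\equiv t_j$ is constant and $R$ is the full calibration set, then $\mathcal C_{t_j}(v)$ is the NodeEx set at time $t_j$.

Define the rank and error indicator of $v$ by

$$\rho(v)=\#\{u\in R:\kappa_j(u,y_u)<\kappa_j(v,y_v)\},\qquad E(v)=\mathbf 1[\rho(v)<k].$$

Directly from (2),

$$
\mathbf 1\big[y_v\notin\mathcal C_t(v)\text{ for some }t\big]=\mathbf 1[\tau_j(v,y_v)<\infty]\,E(v)\le E(v). \tag{3}
$$

For a fixed schedule, $E(v)$ is exactly the error at the scheduled time. In general it bounds the error at any read-out time, even one chosen with knowledge of all labels.

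### 4.1 Node-exchangeable Sequences

Take $R=S_n$ and a fixed $k\in\{1,\dots,n\}$. The keys $\kappa_j(u,y_u)$ define an admissible order on $S_j$, so the following theorem applies to every flagging rule.

**Theorem 2.** *Let $\prec_{n+1},\dots,\prec_N$ be any admissible orders, and let $\rho_j=\#\{u\in S_n:u\prec_j z_j\}$. Each $\rho_j$ is uniform on $\{0,\dots,n\}$. For every supermodular $f:\{0,\dots,n\}^{N-n}\to\mathbb R$,*

$$
\mathbb E f(\rho_{n+1},\dots,\rho_N)\le\mathbb E f(\rho^*_{n+1},\dots,\rho^*_N), \tag{4}
$$

*where $\rho^*$ has the Pólya law of Theorem 1. Equality holds when all the orders are restrictions of one fixed order.*

Proofs are in Appendix A. The idea is to remove nodes in reverse order of arrival. Removing a random node lowers some of the later ranks by one, and the probability that a given rank drops depends only on its current value. The scores can therefore affect only which ranks drop together. Under a single fixed order the drop events are nested, which is the strongest positive dependence possible.

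The theorem lets us transfer bounds from the fixed graph to any evaluation schedule.

**Theorem 3.** *Use any flagging rules on a node-exchangeable sequence. For every $j>n$,*

$$\Pr\big[y_{z_j}\in\mathcal C_t(z_j)\text{ for all }t=j,\dots,N\big]\ge1-a.$$

*Fix test steps $j_1<\dots<j_m$. Let $X_l=\sum_{i\le l}E(z_{j_i})$ and $X=X_m$, and let $X^*$ have law (1).*

*(i) $\mathbb E\varphi(X)\le\mathbb E\varphi(X^*)$ for every convex $\varphi$. In particular, $\mathbb EX=ma$ and*

$$\mathrm{Var}(X/m)\le a(1-a)\frac{n+m+1}{m(n+2)}.$$

*(ii) For every integer $x$,*

$$\Pr[X\ge x]\le e\,\Pr[X^*\ge x]\qquad\text{and}\qquad\Pr[X\le x]\le e\,\Pr[X^*\le x].$$

*(iii) For every $\varepsilon>0$,*

$$\Pr\Big[\max_{l\le m}|X_l-la|\ge m\varepsilon\Big]\le 2e\exp\Big(-\frac{2\varepsilon^2}{1/m+1/(n+2)}\Big).$$

For NodeEx CP with a fixed schedule, $1-X/m$ is the empirical coverage. Thus a fixed-graph interval for the coverage with failure probability $\delta/e$ holds on any growing graph with failure probability $\delta$. By (3), the upper bounds on the error count also hold for adversarial read-out times.

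### 4.2 Edge-exchangeable Sequences

Write each edge as an ordered pair $z=(z^1,z^2)$ of distinct nodes. Undirected edges are oriented by independent fair coins, which are then fixed with the graph. Parallel edges are allowed and count toward the degree.

A *leaf* of $G_j$ is a non-training node of degree one. For a side $c\in\{1,2\}$, let

$$D_j^c=\{z\in S_j:\ z^c\text{ is a leaf of }G_j\}.$$

The node $z_j^c$ is new at step $j$ exactly when $z_j\in D_j^c$. Every test node arises from exactly one pair $(j,c)$ with $j>n$.

A new node is a leaf when it arrives, so we compare it with calibration nodes that are leaves at that moment. For $\alpha\in(0,1)$ and a new node $z_j^c$, **Leaf CP** uses (2) with

$$
R=\{z^c:z\in S_n\cap D_j^c\},\qquad k=\lfloor\alpha(|R|+1)+\xi_j^c\rfloor, \tag{5}
$$

where the $\xi_j^c$ are independent and uniform on $[0,1)$. Here $k$ can range from $0$ to $|R|+1$. The reference set is frozen at step $j$, while the scores continue to change with the graph.

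**Theorem 4.** *Apply Leaf CP with any flagging rules to an edge-exchangeable sequence.*

*(i) For every $j>n$ and $c$ such that $z_j^c$ is new with positive probability,*

$$\Pr[E(z_j^c)=1\mid z_j^c\text{ is new}]=\alpha.$$

*Given that it is new, the node is therefore covered at all times $t\ge j$ simultaneously with probability at least $1-\alpha$. For a fixed schedule, its coverage is exactly $1-\alpha$.*

*(ii) Let $M$ be the number of test nodes in $G_N$, and let $X$ be the sum of $E(v)$ over them. Then $\mathbb EX=\alpha\,\mathbb EM$ and*

$$
\mathbb E\big[(X-\alpha M)^2\big]\le 2\alpha(1-\alpha)\,\frac{N}{n+1}\,\mathbb EM. \tag{6}
$$

When $\mathbb EM>0$, put $\bar d=2N/\mathbb EM$. This is roughly the average degree if most nodes are test nodes. By (6), the root mean square of $(X-\alpha M)/\mathbb EM$ is at most $\sqrt{\alpha(1-\alpha)\bar d/(n+1)}$. No bound on the maximum degree is needed.

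## 5 Using the Prediction Sets

**Choosing a flagging rule.** A constant flagging time suffices if the prediction time is known in advance. A user who wants to watch the set shrink can take

$$\tau_j(u,y)=\min\{t\ge j:s(u,y\mid G_t)\le\theta_t\},$$

with thresholds $\theta_t$ tuned on training data. The procedure discards flagged labels in key order until $k$ reference nodes have had their true label flagged. The user may stop at any point, for instance when one label remains.

**Cost of calibration.** An already reliable rule is left unchanged with high probability. In the node setting, condition on $\mathcal F_j$ and suppose the rule ever flags the true labels of a fraction $\beta<k/n$ of $S_j$. The sets (2) can differ from the sets of unflagged labels only if at least $k$ calibration nodes have their true label flagged. By Hoeffding's (1963) inequality for sampling without replacement, this has probability at most $\exp(-2n(k/n-\beta)^2)$.

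## 6 Evaluation on Extremal Sequences

**Sharpness.** A fixed score attains equality in Theorem 2 and in Theorem 3(i). The next result shows that equality can fail, and that the constants in Theorem 3(ii) and (6) are optimal.

**Proposition 1.** *(i) There are a node-exchangeable sequence and an equivariant score for which NodeEx CP, applied on arrival, has $X\sim\mathrm{Binomial}(m,a)$. For $m\ge2$, no formula depending only on $(n,m,k)$ gives the law of the empirical coverage.*

*(ii) The factor $e$ in either inequality of Theorem 3(ii) cannot be replaced by a smaller constant.*

*(iii) If $\alpha(n+1)$ is an integer, there is an edge-exchangeable sequence for which the left side of (6) is at least $(n+1)/(n+2)$ times the right side.*

**Necessity of leaves.** Leaf CP ignores calibration nodes of higher degree. Weighting them by inverse degree is invalid (Appendix B). More generally, they cannot compensate for a shortage of leaves when predicting on arrival.

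**Proposition 2.** *Fix $j>n$, and let $V_{\rm new}$ be the set of nodes that are new at step $j$. Consider any method that outputs sets $\mathcal C(v)$ for $v\in V_{\rm new}$ at time $j$. Suppose its expected number of errors is at most $\alpha\,\mathbb E|V_{\rm new}|$ on every edge-exchangeable sequence. Let $L$ be the number of calibration nodes that are leaves of $G_j$. On every such sequence, for each label $y$ and integer $r\ge0$,*

$$\mathbb E\big[\mathbf 1[L\le r]\cdot\#\{v\in V_{\rm new}:y\notin\mathcal C(v)\}\big]\le e\,\alpha(r+1)\,\mathbb E|V_{\rm new}|.$$

Leaf CP has the same dependence on its number of reference leaves. It discards a flagged label ranked below all reference nodes with probability $\min\{1,\alpha(|R|+1)\}$.

**Limitations.** The results require exchangeability and do not condition on node features. Adaptive read-out is valid for the sets (2), but choosing freely among NodeEx sets recomputed at every step remains invalid. For edge-exchangeable sequences we prove a second-moment bound, with no analogue of (4). Our evaluation is mathematical, and we report no experiments.

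## 7 Conclusion

On a growing node-exchangeable graph, the empirical coverage of CP has no universal law, but the fixed-graph law is its exact worst case in convex order. This follows from a comparison of the entire rank vector and gives tail bounds with an optimal constant. On edge-exchangeable graphs, calibration on leaves gives exact coverage with a sharp variance bound. Both results allow the scores to change arbitrarily between arrivals.

## A Proofs

We use two standard facts. The first is the rearrangement inequality of Lorentz (1953) and Tchen (1980).

**Lemma 1.** *Let $Y$ and $Y'$ be random vectors, each a function of a uniform variable on $\{0,\dots,l-1\}$, with the same one-dimensional marginals. Suppose every coordinate of $Y'$ is nondecreasing in its uniform variable. Then $\mathbb Ef(Y)\le\mathbb Ef(Y')$ for every supermodular $f$.*

*Proof.* List the $l$ values of $Y$ as the rows of a matrix. Apply the fixed sequence of compare-and-exchange steps of bubble sort to all columns at once. Each step replaces two rows by their minimum and maximum, so the sum of $f$ over the rows does not decrease. At the end every column is sorted, and the rows are the values of $Y'$. ∎

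**Lemma 2.** *Let $D\subseteq S_j$ and a total order $\prec$ on $D$ be $\mathcal F_j$-measurable. Fix $I\subseteq\{1,\dots,j-1\}$ and put $W=\{z_i:i\in I\}$. Condition on $\mathcal F_j$, on the set $W\cup\{z_j\}$, and on the event $z_j\in D$. Then $r=|W\cap D|$ is determined, and $\#\{z\in W\cap D:z\prec z_j\}$ is uniform on $\{0,\dots,r\}$.*

*Proof.* Given $\mathcal F_j$ and $W\cup\{z_j\}$, the unit $z_j$ is uniform on that set. Given also $z_j\in D$, it is uniform on the $r+1$ elements that lie in $D$. Their order is fixed by the conditioning. ∎

### A.1 Proof for Theorem 2

Uniformity follows from Lemma 2 with $D=S_j$ and $I=\{1,\dots,n\}$.

Let $B_j=\{u\in S_j:u\prec_j z_j\}$. For $n\le l\le N$, define

$$\rho^{(l)}=\big(|B_j\cap S_l|\big)_{j=l+1}^N\in\{0,\dots,l\}^{N-l}.$$

Define $\rho^{*(l)}$ in the same way from one fixed order on all units. Then $\rho^{(n)}$ is the rank vector in the theorem, and $\rho^{*(n)}$ has the Pólya law by Theorem 1. We prove by downward induction on $l$ that

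$$
\mathbb Ef(\rho^{(l)})\le\mathbb Ef(\rho^{*(l)})\quad\text{for all supermodular }f\text{ on }\{0,\dots,l\}^{N-l}. \tag{7}
$$

For $l=N$ both vectors are empty. Assume (7) for some $l>n$, and let $f$ be supermodular on $\{0,\dots,l-1\}^{N-l+1}$.

**Conditional marginals.** Condition on $\mathcal F_l$. This fixes $S_l$, the order $\prec_l$, and every $B_j$ with $j>l$. It therefore fixes $\rho^{(l)}=(r_{l+1},\dots,r_N)$. The unit $z_l$ is uniform on $S_l$, and

$$
\rho^{(l-1)}=\big(|B_l|,\ r_{l+1}-\mathbf 1[z_l\in B_{l+1}],\ \dots,\ r_N-\mathbf 1[z_l\in B_N]\big) \tag{8}
$$

is a function of $z_l$. Its first coordinate is uniform on $\{0,\dots,l-1\}$. The coordinate indexed by $j>l$ equals $r_j-1$ with probability $r_j/l$, and equals $r_j$ otherwise.

**Rearrangement.** For $u\in\{0,\dots,l-1\}$, let $\phi_u(r)=r-\mathbf 1[u<r]$. This maps $\{0,\dots,l\}$ into $\{0,\dots,l-1\}$ and is nondecreasing in both $u$ and $r$. If $U$ is uniform on $\{0,\dots,l-1\}$, the vector

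$$\big(U,\phi_U(r_{l+1}),\dots,\phi_U(r_N)\big)$$

has the same marginals as (8), and all its coordinates are nondecreasing in $U$. Lemma 1 gives

$$
\mathbb E[f(\rho^{(l-1)})\mid\mathcal F_l]\le g(\rho^{(l)}),\qquad g(r)=\frac1l\sum_{u=0}^{l-1}f\big(u,\phi_u(r_{l+1}),\dots,\phi_u(r_N)\big). \tag{9}
$$

**Equality for a fixed order.** Under one fixed order, $B_j\cap S_l$ consists of the $r_j$ lowest elements of $S_l$. Hence $z_l\in B_j$ exactly when $|B_l|<r_j$. The vector (8) is then the rearranged vector with $U=|B_l|$, so (9) is an equality for $\rho^*$.

**Induction step.** Each $\phi_u$ is nondecreasing, so each summand of $g$ is supermodular in $r$. Thus $g$ is supermodular, and

$$\mathbb Ef(\rho^{(l-1)})\le\mathbb Eg(\rho^{(l)})\le\mathbb Eg(\rho^{*(l)})=\mathbb Ef(\rho^{*(l-1)}).$$

This proves (7) for $l-1$. The case $l=n$ is (4). ∎

### A.2 Proof for Theorem 3

The simultaneous coverage statement follows from (3) and the uniformity of $\rho_j$. The Pólya sequence is exchangeable, so its coordinates $j_1,\dots,j_m$ have the law of its first $m$ draws. Let $X_l^*$ be the corresponding partial error counts, with $X_0=X_0^*=0$.

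**Part (i).** Apply (4) to the supermodular function $\varphi(\sum_i\mathbf 1[\rho_{j_i}<k])$. The moments of (1) are $\mathbb EX^*=ma$ and $\mathrm{Var}\,X^*=ma(1-a)(n+m+1)/(n+2)$.

**Part (ii).** We use the log-concavity argument of Bentkus (2004). Let $p$ be the mass function (1) and $H(x)=\Pr[X^*\ge x]$. Since $1\le k\le n$, both binomial factors in the numerator of (1) are log-concave in $x$. Hence $H(x)/p(x)=\sum_{i\ge0}p(x+i)/p(x)$ is nonincreasing on $\{0,\dots,m\}$. It follows that $H(x+1)/H(x)=1-p(x)/H(x)$ is nonincreasing, so $H$ is log-concave on the integers.

The first inequality is trivial unless $1\le x\le m$. For such $x$, put $\lambda=\log(H(x-1)/H(x))>0$. Log-concavity gives $H(w)\le H(x)e^{-\lambda(w-x)}$ for every integer $w$. Consequently $\Pr[X^*>w]\le H(x)e^{-\lambda(w-x)}$ for every real $w$. With $w_0=x-1/\lambda$, Markov's inequality and part (i) give

$$\Pr[X\ge x]\le\lambda\,\mathbb E(X-w_0)_+\le\lambda\,\mathbb E(X^*-w_0)_+\le\lambda H(x)\int_{w_0}^\infty e^{-\lambda(w-x)}\,dw=eH(x).$$

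For the other tail, apply the same argument to $m-X$ and $m-X^*$. The latter has law (1) with $k$ replaced by $n+1-k$.

**Part (iii).** For $\lambda>0$, let $F(x)=\exp(\lambda\max_{0\le l\le m}\sum_{i\le l}x_i)$. Fix all coordinates except $i<i'$. The maximum then has the form

$$\max\{A,\ x_i+\max\{B,\ x_{i'}+C\}\}$$

for constants $A,B,C$. Thus $F=\psi(x_i+h(x_{i'}))$ with $\psi$ convex and $h$ nondecreasing. This has increasing differences, so $F$ is supermodular. For either sign $\sigma\in\{-1,1\}$, Theorem 2 gives

$$
\mathbb E\,e^{\lambda\max_l\sigma(X_l-la)}\le\mathbb E\,e^{\lambda\max_l\sigma(X_l^*-la)}. \tag{10}
$$

The urn proportion $(k+X_l^*)/(n+1+l)$ is a martingale. Hence $Q_l=\sigma(X_l^*-la)/(n+1+l)$ is a martingale with $Q_0=0$, and

$$\max_{0\le l\le m}\sigma(X_l^*-la)\le(n+1+m)\max_{0\le l\le m}Q_l.$$

Apply Doob's $L^p$ inequality to the submartingale $\exp(\lambda(n+1+m)Q_l/p)$ and let $p\to\infty$. Since $(p/(p-1))^p\to e$, the right side of (10) is at most $e\,\mathbb E\,e^{\lambda\sigma(X^*-ma)}$.

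Marchal and Arbel (2017) show that a $\mathrm{Beta}(b_1,b_2)$ variable is sub-Gaussian with variance proxy $1/(4(b_1+b_2+1))$. Using Hoeffding's lemma given $\Theta$, and then this bound for $\Theta$, we obtain

$$\mathbb E\,e^{\lambda\sigma(X^*-ma)}\le\exp\Big(\frac{\lambda^2}{8}\Big(m+\frac{m^2}{n+2}\Big)\Big).$$

Markov's inequality, optimized over $\lambda$ and summed over the two signs, proves (iii). ∎

### A.3 Proof for Theorem 4

Order the edges of $D_j^c$ by the true-label keys of their side-$c$ endpoints. The set and the order are both $\mathcal F_j$-measurable. Define

$$Z_j^c=\mathbf 1[z_j\in D_j^c]\,\big(E(z_j^c)-\alpha\big),\qquad q_j^c=\Pr[z_j\in D_j^c],$$

where $Z_j^c=0$ if the node is not new. Write $[w]=\min\{1,\max\{0,w\}\}$. By (5), a node with $r$ reference nodes and rank $b$ has error probability, over $\xi_j^c$, equal to

$$h(r,b)=[\alpha(r+1)-b].$$

**Part (i).** We have $\sum_{b=0}^r h(r,b)=\alpha(r+1)$. Lemma 2 with $I=\{1,\dots,n\}$ therefore gives

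$$
\mathbb E\big[Z_j^c\mid\mathcal F_j,\ S_n\cup\{z_j\}\big]=0. \tag{11}
$$

Together with (3), this proves (i). It also gives $\mathbb EX=\alpha\,\mathbb EM$ and $\mathbb E[(Z_j^c)^2]=\alpha(1-\alpha)q_j^c$.

**Cross terms.** We claim that for $n<i<j$ and any sides $c',c$,

$$
\mathbb E[Z_i^{c'}Z_j^c]\le\frac{\alpha(1-\alpha)}{n+1}\,q_j^c. \tag{12}
$$

Put $W=S_n\cup\{z_i\}$, $\mathcal H=\sigma(\mathcal F_i,W)$, and $D=D_j^c$. On the event $z_j\in D$, let $B$ be the set of edges of $D$ below $z_j$, and put $r=|W\cap D|$ and $b=|W\cap B|$. This event and these quantities are $\mathcal H$-measurable. Given $\mathcal H$, the edge $z_i$ is uniform on $W$, and $S_n=W\setminus\{z_i\}$.

On $z_j\in D$, averaging $Z_j^c$ over $\xi_j^c$ yields $h(r,b)-\alpha+\Delta$. With $x=\alpha(r+1)$, the correction is

$$
\Delta=\begin{cases}\delta_+(b)&z_i\in B,\\ -\delta_-(b)&z_i\in D\setminus B,\\ 0&z_i\notin D,\end{cases}
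\qquad
\begin{aligned}\delta_+(b)&=[x+1-\alpha-b]-[x-b]\ge0,\\ \delta_-(b)&=[x-b]-[x-\alpha-b]\ge0.\end{aligned}
$$

By (11) at step $i$, the term $h(r,b)-\alpha$ contributes nothing to $\mathbb E[Z_i^{c'}Z_j^c\mid\mathcal H]$. Since $-\alpha\le Z_i^{c'}\le1-\alpha$,

$$
\mathbb E[Z_i^{c'}Z_j^c\mid\mathcal H]\le\mathbf 1[z_j\in D]\,\frac{(1-\alpha)\,b\,\delta_+(b)+\alpha\,(r-b)\,\delta_-(b)}{n+1}. \tag{13}
$$

Now $\delta_+(b)$ is the length of the part of the interval $(x,x+1-\alpha)$ that lies in $(b,b+1)$. Likewise, $\delta_-(b)$ is the corresponding length for $(x-\alpha,x)$. Both intervals lie in $(0,r+1)$. The floor function is nondecreasing, with mean $x$ on $(x,x+1)$ and mean $x-1$ on $(x-1,x)$. Hence

$$\sum_{b=0}^r b\,\delta_+(b)=\int_x^{x+1-\alpha}\lfloor w\rfloor\,dw\le(1-\alpha)x=\alpha(1-\alpha)(r+1),$$

$$\sum_{b=0}^r(r-b)\,\delta_-(b)=\int_{x-\alpha}^{x}(r-\lfloor w\rfloor)\,dw\le\alpha(r+1-x)=\alpha(1-\alpha)(r+1).$$

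By Lemma 2 with $I=\{1,\dots,n,i\}$, the variable $b$ is uniform on $\{0,\dots,r\}$ given $r$ and $z_j\in D$. Taking expectations in (13) proves (12).

**Summation.** Let $Z_j=Z_j^1+Z_j^2$ and $q_j=q_j^1+q_j^2$. Then $X-\alpha M=\sum_{j>n}Z_j$ and $\mathbb EM=\sum_{j>n}q_j$. We have $\mathbb EZ_j^2\le2\alpha(1-\alpha)q_j$, and (12) gives $\mathbb E[Z_iZ_j]\le2\alpha(1-\alpha)q_j/(n+1)$ for $i<j$. Therefore

$$\mathbb E[(X-\alpha M)^2]\le2\alpha(1-\alpha)\sum_{j=n+1}^N q_j\Big(1+\frac{2(j-n-1)}{n+1}\Big).$$

The sequence $q_j$ is nonincreasing. Indeed, if $z_{j+1}^c$ is new, then it is a non-training node absent from $z_1,\dots,z_{j-1}$, and by exchangeability this event has probability $q_j^c$. The factors in parentheses increase with $j$ and have average $N/(n+1)$. Chebyshev's sum inequality now gives (6). ∎

### A.4 Proof for Proposition 1

**Part (i).** Take a graph without edges and with constant labels. Give each node $u$ independent uniform features $x_{u,1},\dots,x_{u,N}$, and set $s(u,y\mid G_t)=x_{u,t}$. This score is equivariant because $t$ is the number of nodes that have arrived. The error of $z_j$ on arrival depends only on the $j$-th feature coordinate of the nodes. The errors are therefore independent Bernoulli$(a)$ variables.

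A score that does not change gives law (1) instead. The ratio of the two variances is $(n+m+1)/(n+2)$, which exceeds one for $m\ge2$.

**Part (ii).** In this example take $k=1$, fix $\varepsilon\in(0,1)$, and let $x=\lceil(1-\varepsilon)m/(n+1)\rceil$. As $m\to\infty$,

$$\Pr[X\ge x]\to1,\qquad\Pr[X^*\ge x]\to\Pr\Big[\Theta\ge\frac{1-\varepsilon}{n+1}\Big]=\Big(1-\frac{1-\varepsilon}{n+1}\Big)^n.$$

Letting $n\to\infty$ and then $\varepsilon\to0$, the ratio tends to $e$. For the other tail, take $k=n$ and consider $m-X$.

**Part (iii).** Take a matching with $N$ edges and predict on arrival. Give both ends of each edge the same true-label score, constant in time and distinct across edges. Put $m=N-n$. Every reference set has size $n$, every budget equals $\alpha(n+1)$, and $M=2m$. The two ends of an edge err together, so $X$ is distributed as $2X^*$.

The left side of (6) is $4m\alpha(1-\alpha)(N+1)/(n+2)$, and the right side is $4m\alpha(1-\alpha)N/(n+1)$. ∎

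### A.5 Proof for Proposition 2

It suffices to treat a fixed labeled graph $G_j$ whose edges arrive in uniform order. Independently select each leaf of $G_j$ with probability $\theta=1/(r+1)$, and change the labels of the selected leaves to $y$. The resulting sequence is edge-exchangeable and has the same $V_{\rm new}$.

Fix an arrival order with $L\le r$ and a node $v\in V_{\rm new}$. The probability that $v$ is selected and no calibration node is selected equals

$$\theta(1-\theta)^L\ge\frac1{e(r+1)}.$$

On this event the method sees the same data as in the original sequence. Run with the same internal randomness, it outputs the same set, and it errs on $v$ whenever that set omits $y$. Its expected number of errors on the relabeled sequence is thus at least $1/(e(r+1))$ times the left side of the claimed inequality. By assumption, this number is at most $\alpha\,\mathbb E|V_{\rm new}|$. ∎

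## B Limitations of EdgeEx CP

At time $t$, EdgeEx CP gives each calibration node the weight $1/\deg_{G_t}(u)$. Let $w_{\rm tot}$ be the total weight. The threshold is the smallest calibration score at which the cumulative weight reaches $\alpha(w_{\rm tot}+1)$, and labels scoring below it are discarded. The next result contradicts Theorem 4 of ZB.

**Proposition 3.** *For all $\alpha,\gamma,\varepsilon\in(0,1)$, there is a simple graph with time-independent scores such that the following hold under a uniform edge order with $n=\lceil\gamma N\rceil$.*

*(i) With probability at least $1-\varepsilon$, test nodes exist and EdgeEx CP miscovers every one of them at every time from its arrival onward.*

*(ii) For all $n<j\le t\le N$ and each side $c$, the coverage of $z_j^c$ at time $t$, given that it is new at step $j$, is at most $\varepsilon$.*

*Proof.* Take the disjoint union of a matching with $d$ edges and $d^2$ copies of the complete graph $K_{d+1}$. Then $N=d+d^3(d+1)/2$. Assign distinct true-label scores, with every matching node below every clique node.

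Let $A$ be the event that all clique nodes are calibration nodes. A given clique node has none of its $d$ edges among the first $n$ with probability $\prod_{i=0}^{d-1}\frac{N-n-i}{N-i}\le(1-\gamma)^d$. Hence

$$\Pr[A^{\mathsf c}]\le d^2(d+1)(1-\gamma)^d.$$

On $A$, at every time $t\ge n$, the clique nodes have total weight at least $d(d+1)$. The matching nodes have total weight at most $2d$. Once $2d<\alpha d(d+1)$, the threshold exceeds every matching score. All test nodes are matching nodes on $A$, so all of them are miscovered.

The probability that there is no test node is at most $(n/N)^d$. This and $\Pr[A^{\mathsf c}]$ tend to zero as $d\to\infty$, which proves (i).

The node $z_j^c$ is new whenever $z_j$ is a matching edge, which has probability $d/N$. The conditional coverage in (ii) is therefore at most $(N/d)\Pr[A^{\mathsf c}]$, which also tends to zero. ∎

Counting a calibration node once per incident calibration edge does not repair the method, since this only increases the weight of the cliques.

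## C Related Works

**CP for graphs.** Zargarbashi et al. (2023) and Huang et al. (2023) treat fixed graphs, and Clarkson (2023) uses neighborhood weights for inductive prediction. Our setting and the idea of recomputing calibration scores are due to ZB. Lunde (2023) proves finite-sample validity after invariant selection in jointly exchangeable arrays, and asymptotic validity of inverse-degree weights under random-walk sampling. Xu et al. (2026) control empirical coverage on arbitrary graph streams, but need the true label after each prediction. We use no test labels.

**Joint laws of conformal errors.** The closest results are those of Gazin et al. (2024), which allow adaptive scores provided the full score vector is exchangeable. That setting attains equality in Theorem 2. Song et al. (2026) use the joint law of conformal p-values for simultaneous false discovery bounds. Yang et al. (2026) obtain an exact coverage law with refitted scores by using a fresh calibration fold at each stage. Cheng et al. (2026) allow order-dependent training and obtain $1-2\alpha$ coverage from a decreasing convex order bound on a single p-value. To our knowledge, Theorem 2 is the first sharp comparison for the joint law of ranks that share one calibration set while the score changes.

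**Adaptive times and selection.** Li et al. (2026) give simultaneous coverage of one outcome across stages of feature acquisition. We do not claim that type of single-node guarantee as new. The purpose of (2) is to reduce it to one admissible order, so that our bounds on the errors of all nodes apply. Theorem 4(i) applies the reference-set principle of Mondrian and selection-conditional CP (Vovk et al., 2005; Jin and Ren, 2024). Comparing new items with singletons is the Good–Turing idea, used in CP by Xie et al. (2025). The bound (6) additionally controls the dependence created by reusing these reference sets along the sequence.

**Proof tools.** Revealing an exchangeable sequence backward is standard in online CP (Vovk et al., 2005). The passage from convex order to tail bounds with factor $e$ follows Bentkus (2004). Comparing maxima of partial sums through the supermodular order appears in Christofides and Vaggelatou (2004).
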